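# Learning the Stochastic Discount Factor from the Euler Equation Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how precisely the loadings of a high-dimensional stochastic discount factor (SDF) can be learned when returns satisfy the conditional Euler equation and their covariances change in an unknown way. Suppose there are $N$ factors and $T$ periods, and the conditional second moments have eigenvalues in $[1/\kappa,1]$, where $\kappa>1$. Over conditionally Gaussian markets, the minimax mean squared error of one loading is asymptotically $\kappa/(T-\kappa N\log N)$ above the threshold $T=\kappa N\log N$. Below it, no estimator is uniformly $\sqrt T$-consistent, and when $T$ is proportional to $N$, none is uniformly consistent. The bound is attained by one pass through the data, backward in time. The same construction gives confidence intervals without normality, independence or stationarity, and a debiased MAXSER estimator for $N\gg T$.

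JEL classification: C55, C58, G11, G12

Keywords: Stochastic discount factor; Euler equation; Time-varying covariances; High dimensions; Minimax risk

## 1 Introduction

Which characteristics carry independent information about expected returns? This question of Cochrane (2011) asks which loadings of the stochastic discount factor (SDF) are nonzero. Answering it requires a valid standard error for each loading in the presence of many other factors.

Chen, Ding, Li and Zheng (2024) give an answer for independent and identically distributed (i.i.d.) Gaussian returns. They screen factors with the MAXSER regression of Ao et al. (2019), under irrepresentable and minimum-signal conditions. They then prove asymptotic normality of the plug-in loadings on a set $S$ that satisfies, in effect, $|S|^2\log|S|=o(T)$.

Asset pricing theory, however, does not deliver i.i.d. returns. It delivers the Euler equation, which says that discounted excess returns are unpredictable. Covariances are left free to move, and to react to past returns. In this paper, we ask what can be learned about a loading from the Euler equation and bounds on conditional moments, with no model for the covariance process.

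Our main result gives the answer exactly. Let the eigenvalues of the conditional second-moment matrices lie in $[1/\kappa,1]$, with $\kappa>1$. If these matrices were observed, each loading could be estimated with mean squared error at most $\kappa/T$, whatever the number of factors $N$. When they are not observed, the minimax mean squared error over conditionally Gaussian markets is

$$(1+o(1))\,\frac{\kappa}{T-\kappa N\log N}.$$

Not knowing the covariance process therefore costs $\kappa N\log N$ observations. If the sample has only a fraction $\alpha<1$ of that length, the minimax risk is $T^{-\alpha+o(1)}$. If $T=O(N)$, it does not vanish. By contrast, i.i.d. Gaussian returns allow exact tests of each loading as soon as $T>N$ (Britten-Jones, 1999).

The plug-in estimator does not attain this bound. A single change in correlations can make it reject a true null hypothesis with probability tending to one, however slowly $N$ grows. The optimal estimator instead fits the regression of a constant on returns by one gradient pass from the last date to the first. We use this construction to obtain confidence intervals for non-Gaussian and nonstationary returns, all the way down to the threshold. We also use it to debias MAXSER when $N\gg T$, without irrepresentable or minimum-signal conditions.

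Our paper belongs to the literature on high-dimensional SDFs (Kozak et al., 2020; Feng et al., 2020). Da et al. (2024) and Didisheim et al. (2023) study statistical limits on the attainable Sharpe ratio. We study limits on attributing the SDF to individual factors. Inference from Euler equations in fixed dimension goes back to Hansen and Singleton (1982). For non-Gaussian i.i.d. data, Chang and Kuchibhotla (2026) obtain inference on projection parameters, which include SDF loadings, when $N\log^2T=o(T)$. They need only four moments. With eight conditional moments and bounded conditioning, we remove independence and reach $N\log N\asymp T$.

Our estimator builds on work on adaptively collected data. Least squares is known to be distorted by feedback (Lai and Wei, 1982; Mikusheva and Sølvsten, 2025). Predictable decorrelating weights, and their interpretation as a reversed gradient method, are due to Deshpande et al. (2018). They are developed further by Khamaru et al. (2021) and, under sparsity, by Deshpande et al. (2023). Jain et al. (2021) use reversed passes for system identification. We also use iterate averaging (Polyak and Juditsky, 1992), the contraction arguments of Strohmer and Vershynin (2009) and Bach and Moulines (2013), thresholded updates (Lorenz et al., 2014), and stopping at a fixed information level (Lai and Siegmund, 1983).

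The principal new ingredient is the lower bound. Lin et al. (2023) show that adaptivity can inflate the error of one regression coefficient by $\sqrt N$, but they allow the conditional covariance of the design to degenerate. In our setting that inflation is avoidable, and a different obstacle appears. We construct markets whose covariances continually offset a change in one loading, and we find how long this can be sustained. Letting the design depend on the unknown coefficient is a familiar device in static lower bounds (Cai and Guo, 2017). Our dynamic construction uses Gaussian posterior martingales in the spirit of Eldan (2013). To our knowledge, neither the threshold nor the risk formula has appeared before.

Section 2 presents the methodology and theory. Section 3 interprets the threshold, and Section 4 concludes. All proofs are in Appendix A.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the positive semidefinite order, and $e_j$ for the $j$th coordinate vector. The letters $c$ and $C$ denote positive constants that do not depend on $N$ or $T$.

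## 2 Methodology and theory

### 2.1 SDF and the Euler equation

Let $R_t\in\mathbb R^N$ be factor excess returns adapted to a filtration $(\mathcal F_t)$, which may contain variables that the econometrician does not observe. Write $E_{t-1}=E(\cdot\mid\mathcal F_{t-1})$ and $\Theta_t=E_{t-1}(R_tR_t^\top)$.

**Assumption 1** *For a fixed vector $\beta$, the SDF $M_t=1-\beta^\top R_t$ satisfies*
$$E_{t-1}(M_tR_t)=0.\tag{2.1}$$

For i.i.d. returns with mean $\mu$ and covariance $\Sigma$, Assumption 1 holds with $\beta=b/(1+\mu^\top b)$, where $b=\Sigma^{-1}\mu$ is the loading vector of Chen et al. (2024). The two normalizations have the same signs and zeros. In general, (2.1) says that $E_{t-1}R_t=\Theta_t\beta$.

**Assumption 2** *For a constant $\kappa>1$, $\ \kappa^{-1}I\preceq\Theta_t\preceq I$ almost surely for all $t$.*

**Assumption 3** *There are constants $K,K_M$ and a number $D\ge N$ such that, for all $t$ and all unit vectors $x$,*
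$$E_{t-1}(x^\top R_t)^8\le K,\qquad E_{t-1}(\|R_t\|^2R_tR_t^\top)\preceq D\Theta_t,\qquad E_{t-1}(M_t^2R_tR_t^\top)\preceq K_M\Theta_t.$$

These assumptions place no restriction on how $\Theta_t$ moves within its bounds. Since $E_{t-1}M_t^2=1-\beta^\top\Theta_t\beta$, we have $\|\beta\|^2\le\kappa$. The first inequality in Assumption 3 then implies the other two with $D=O(N)$ and $K_M=O(1)$.

We call a market *conditionally Gaussian* if $R_t$ is Gaussian given $\mathcal F_{t-1}$. Jointly Gaussian variables satisfy $EX^2Y^2=EX^2EY^2+2(EXY)^2-2(EX)^2(EY)^2$. In such a market, Assumption 3 therefore holds with
$$D=N+2,\qquad K_M=1.\tag{2.2}$$

### 2.2 Failure of the plug-in estimator

Let $\hat b=\hat\Sigma^{-1}\hat\mu$ be the plug-in estimator formed from the sample mean and covariance.

**Proposition 1** *Suppose $N\to\infty$ and $N=o(T)$. For every $\kappa>1$, there are conditionally Gaussian markets satisfying Assumptions 1–2, with $\beta=0$ and a single change in $\Theta_t$, such that*
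$$P\big(|\hat b_1|\ge c\sqrt{N/T}\big)\to1.$$
*The test of $b_1=0$ based on Theorem 2 of Chen et al. (2024) rejects with probability tending to one.*

Proof: See Appendix A.1.

### 2.3 The backward estimator

Choose $1\le n\le T$ and $H\ge D$. Set $H_t=H$ for $t\le n$ and $H_t=D$ for $t>n$. Starting from $\check\beta_T=0$, compute
$$\check\beta_{t-1}=\check\beta_t+H_t^{-1}R_t(1-R_t^\top\check\beta_t),\qquad \hat\beta=\frac1n\sum_{t=1}^n\check\beta_t.\tag{2.3}$$
This takes $O(NT)$ operations.

To see why time is reversed, fix a unit vector $a$ and define a trading strategy that runs forward:
$$r_0=0,\qquad w_t=r_{t-1}/H_t,\qquad r_t=r_{t-1}-R_tR_t^\top w_t+a\,1\{t\le n\}.\tag{2.4}$$
Then $r_{t-1}^\top\check\beta_{t-1}-r_t^\top\check\beta_t=w_t^\top R_t-a^\top\check\beta_t1\{t\le n\}$. Summing over $t$ gives $n\,a^\top\hat\beta=\sum_tw_t^\top R_t$. Also, $\sum_tR_tR_t^\top w_t=na-r_T$. Hence
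$$n\,a^\top(\hat\beta-\beta)=\sum_{t=1}^Tw_t^\top R_tM_t-r_T^\top\beta.\tag{2.5}$$

The estimate is thus the average gain of a strategy whose realized cross-moments with the factors replicate $na$. The first term in (2.5) is a martingale by the Euler equation. The second is a replication error, which the last $T-n$ periods drive to zero.

**Theorem 1** *Under Assumptions 1–3, for every unit vector $a$,*
$$\sqrt{E\big(a^\top(\hat\beta-\beta)\big)^2}\le\Big(1+\frac{2D}H\Big)\sqrt{\frac{K_M\kappa}n}+\frac{2\kappa H}n\Big(\sqrt{\frac{K_M}D}+\sqrt\kappa\,e^{-(T-n)/(2\kappa D)}\Big).$$
*In particular, if $n=T-\lceil\kappa D\log D\rceil$, $n/D\to\infty$ and $H=D^{3/4}n^{1/4}$, the mean squared error is at most $(1+o(1))K_M\kappa/n$.*

Proof: See Appendix A.2.

### 2.4 The minimax risk of an SDF loading

Let $\mathcal M$ be the class of conditionally Gaussian markets that satisfy Assumptions 1–2. Define
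$$\mathcal R=\inf_{\hat\psi}\sup_{\mathcal M}E(\hat\psi-\beta_1)^2,\qquad T_*=\kappa N\log N,$$
where the infimum is over all estimators based on $R_1,\dots,R_T$. The next theorem is our main result.

**Theorem 2** *Fix $\kappa>1$, and let $N\to\infty$ with $T\ge N$.*

*(i) If $\liminf T/T_*>1$, then*
$$\mathcal R=(1+o(1))\frac{\kappa}{T-T_*},$$
*and the backward estimator attains this risk.*

*(ii) If $T/T_*\to\alpha\in[0,1]$, then $\mathcal R=T^{-\alpha+o(1)}$.*

*(iii) If $T=O(N)$, then $\liminf\mathcal R>0$.*

*In (ii) with $\alpha<1$, and in (iii), every estimator has a squared error of at least the stated order with probability at least $1/3$ in some market of $\mathcal M$.*

Proof: See Appendix A.3.

Theorem 2 shows that the periods spent removing the replication error cannot be saved by any other method. Its last statement rules out uniformly valid confidence intervals of length $O(T^{-1/2})$ below the threshold.

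### 2.5 Statistical inference of SDF loadings

The variance of the martingale in (2.5) is random and need not stabilize, so studentizing it is not enough. We instead fix a variance budget $V$ in advance. We stop adding to the target when the budget is spent, and fill any unspent part with independent noise.

The procedure uses a pilot estimator $\tilde\beta$ computed from $T_0$ earlier observations, dated $t\le0$. Both $\tilde\beta$ and $V$ are $\mathcal F_0$-measurable, and $c\le V/T\le C$. Let $S_\ell(r)_i=\operatorname{sign}(r_i)(|r_i|-\ell)_+$ denote soft thresholding.

**Algorithm**

| | |
|---|---|
| Input: | Returns, a unit vector $a$, and $\tilde\beta$, $V$, $H$, $\ell$ |
| Output: | An estimate $\hat\psi$ of $a^\top\beta$ and its standard error |
| Step I. | Set $r_0=0$ and $n=T-\lceil\kappa H\log H\rceil$. |
| Step II. | For $t=1,\dots,T$, set $w_t=S_\ell(r_{t-1})/H$, $\ \hat z_t=w_t^\top R_t(1-\tilde\beta^\top R_t)$, $\ \iota_t=1\{t\le n,\ \sum_{i<t}\hat z_i^2<V\}$, and $r_t=r_{t-1}-R_tR_t^\top w_t+\iota_ta$. |
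| Step III. | Set $\hat n=\sum_t\iota_t$ and $\hat V=\sum_{t\le\hat n}\hat z_t^2$. Draw an independent $\zeta\sim N(0,1)$. |
| Step IV. | Return $\hat\psi=a^\top\tilde\beta+\hat n^{-1}\big(\sum_{t\le T}\hat z_t+(V-\hat V)_+^{1/2}\zeta\big)$ and $\widehat{se}=\sqrt V/\hat n$. |

**Theorem 3** *Suppose Assumptions 1–3 hold and $\|\tilde\beta-\beta\|=o_p(1)$. Let $\ell=0$, $H\ge D$, $H\to\infty$ and $\limsup\kappa H\log H/T<1$. Then*
$$\frac{\hat\psi-a^\top\beta}{\widehat{se}}\xrightarrow{\mathcal L}N(0,1),\qquad \widehat{se}=O_p(T^{-1/2}).\tag{2.6}$$
*Suppose further that the $R_t$ are i.i.d. and independent of $\mathcal F_{t-1}$, with second moment $\Theta$, and let $\sigma_a^2=E(a^\top\Theta^{-1}R_tM_t)^2$. If $D=o(H)$, $H\log H=o(T)$ and $V/(T\sigma_a^2)\to1$ in probability, then $\sqrt T\,\widehat{se}/\sigma_a\to1$ in probability.*

Proof: See Appendix A.4.

A suitable pilot needs only $T_0=o(T)$ observations; see (A.9). Taking $H=D$, Theorem 3 therefore covers the whole range of Theorem 2(i). The quantity $\sigma_a^2$ is the fixed-dimensional asymptotic variance of the plug-in estimator of $a^\top\beta$. When $N\log N=o(T)$, robustness to covariance dynamics thus has no first-order cost if returns turn out to be i.i.d.

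### 2.6 Debiasing MAXSER

When $N>T$, Theorem 2 shows that more structure is needed.

**Assumption 4** *The vector $\beta$ has at most $s\ge1$ nonzero entries, with $s\log(NT)=o(\sqrt T)$. Moreover, $E_{t-1}\exp\{c(x^\top R_t)^2\}\le2$ for all unit vectors $x$.*

Choose $\omega\to\infty$ with $\omega\le\log T$ and $\omega^3s\log(NT)=O(\sqrt T)$. Let the pilot be the MAXSER estimator on $T_0=\lceil T/\omega\rceil$ observations,
$$\tilde\beta=\operatorname*{argmin}_x\ \frac1{T_0}\sum_{t\le0}(1-x^\top R_t)^2+\lambda_0\|x\|_1,$$
where $\lambda_0=C\sqrt{\log(NT)/T_0}$ and $C$ is sufficiently large.

**Theorem 4** *Under Assumptions 1, 2 and 4, the algorithm with $H=T/(\omega\log T)$ and $\ell=\omega^2\sqrt{T\log(NT)}$ satisfies (2.6).*

Proof: See Appendix A.4.

The sparsity condition is the usual one for the debiased Lasso in i.i.d. regression (Zhang and Zhang, 2014). Theorem 4 does not require MAXSER to select the right factors, and it does not require $\Theta_t^{-1}$ to be sparse or estimable.

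## 3 Interpreting the threshold

**How a loading is hidden.** Part of the vector $\beta$ is always unknown to the econometrician. A small covariance between factor 1 and this part changes the conditional mean of factor 1, and can offset a change in $\beta_1$. The offset leaves a trace in other directions, which must be offset in turn. In our construction, the squared size of the accumulated discrepancy grows by a factor of about $1+1/(\kappa N)$ per period. A discrepancy of size $T^{-1/2}$ can therefore be hidden for about $\kappa N\log N$ periods. The replication error in (2.4) shrinks at the same rate, which is why the bounds meet.

The required covariance movements are small. Lemma 1 below, with $\lambda=1$, rules out uniform $\sqrt T$-consistency for $N\le T\le(1-\epsilon)N\log N$ even when $\|\Theta_t-I\|=O(\sqrt{N/T})$.

**Magnitudes.** For the 194 factors of Chen et al. (2024), $N\log N$ is about 1,022 months, against a sample of 564. For 20 factors it is about 60 months. Our results are asymptotic and worst-case, so these figures are only indicative. They suggest that inference on the full set of factors must rely on sparsity or on restrictions on covariance dynamics.

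**Heavy tails.** The dependence on $D$ is also necessary. Let a market in $\mathcal M$ advance only on dates drawn independently with probability $\pi$. Multiply its returns by $\pi^{-1/2}$ on those dates, and set them to zero otherwise. Assumptions 1–3 then hold with $D=(N+2)/\pi$. Only about $\pi T$ dates are informative, so the threshold becomes $\kappa D\log N$.

**Factor structure.** Theorems 1–3 apply after a change of basis if $\kappa^{-1}\Theta\preceq\Theta_t\preceq\Theta$ for a known matrix $\Theta$, which may contain pervasive factors. If $\Theta$ is unknown and $\Theta^{-1/2}R_t$ is conditionally sub-Gaussian, one can whiten by the sample second moment of $T_0\gg N$ earlier observations. By Bernstein's inequality and a net argument, that matrix lies between $(\kappa^{-1}-o_p(1))\Theta$ and $(1+o_p(1))\Theta$. After rescaling, Assumption 2 holds with probability tending to one for any constant above $\kappa^2$. The order $N\log N$ is unchanged, but we do not determine the exact constant in this case. Whitening does not preserve sparsity, so this argument does not extend Theorem 4.

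## 4 Conclusions

We find the exact asymptotic cost of learning an SDF loading without a model for covariances. In conditionally Gaussian markets it is $\kappa N\log N$ observations. Above this threshold, one backward pass through the data is minimax, and the same construction gives valid confidence intervals. Below it, no method attains the parametric rate without further assumptions. Sparsity is one assumption that suffices, and under it MAXSER can be debiased without modeling the covariance process.

## References

Ao, M., Li, Y., and Zheng, X. (2019). Approaching mean-variance efficiency for large portfolios. *Review of Financial Studies*, 32(7):2890–2919.

Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *Advances in Neural Information Processing Systems*, 26.

Britten-Jones, M. (1999). The sampling error in estimates of mean-variance efficient portfolio weights. *Journal of Finance*, 54(2):655–671.

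Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics*, 45(2):615–646.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chen, Z., Ding, Y., Li, Y., and Zheng, X. (2024). Learning the stochastic discount factor. Working paper, version of September 12.

Cochrane, J. H. (2011). Presidential address: Discount rates. *Journal of Finance*, 66(4):1047–1108.

Da, R., Nagel, S., and Xiu, D. (2024). The statistical limit of arbitrage. NBER Working Paper 33070.

Deshpande, Y., Javanmard, A., and Mehrabi, M. (2023). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. *Journal of the American Statistical Association*, 118:1126–1139.

Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. (2018). Accurate inference for adaptive linear models. *International Conference on Machine Learning*.

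Didisheim, A., Ke, S., Kelly, B. T., and Malamud, S. (2023). Complexity in factor pricing models. NBER Working Paper 31689.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23:532–569.

Feng, G., Giglio, S., and Xiu, D. (2020). Taming the factor zoo: A test of new factors. *Journal of Finance*, 75(3):1327–1370.

Hansen, L. P. and Singleton, K. J. (1982). Generalized instrumental variables estimation of nonlinear rational expectations models. *Econometrica*, 50(5):1269–1286.

Jain, P., Kowshik, S. S., Nagaraj, D., and Netrapalli, P. (2021). Streaming linear system identification with reverse experience replay. *Advances in Neural Information Processing Systems*, 34.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

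Kozak, S., Nagel, S., and Santosh, S. (2020). Shrinking the cross-section. *Journal of Financial Economics*, 135(2):271–292.

Lai, T. L. and Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. *Annals of Statistics*, 11(2):478–485.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10(1):154–166.

Lin, L., Ying, M., Ghosh, S., Khamaru, K., and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: Low-dimensional estimation and inference. *Advances in Neural Information Processing Systems*, 36.

Lorenz, D. A., Wenger, S., Schöpfer, F., and Magnor, M. (2014). A sparse Kaczmarz solver and a linearized Bregman method for online compressed sensing. *IEEE International Conference on Image Processing*.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Annals of Probability*, 2(4):620–628.

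Mikusheva, A. and Sølvsten, M. (2025). Linear regression with weak exogeneity. *Quantitative Economics*, 16.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30(4):838–855.

Strohmer, T. and Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 15:262–278.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, 76(1):217–242.

## Appendix A Proofs

### A.1 Proof of Proposition 1

Choose $\sigma,\epsilon>0$ with $\sigma^2(1\pm\epsilon)\in[1/\kappa,1]$. For $t\le T/2$, draw $R_t$ independently from $N(0,\sigma^2I)$. Let $h$ be the unit vector in the direction of $(I-e_1e_1^\top)\sum_{t\le T/2}R_t$, and let $J=e_1h^\top+he_1^\top$. Given the first half of the sample, draw the remaining returns independently from $N(0,\sigma^2(I+\epsilon J))$.

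Since $N=o(T)$, we have $\|\hat\Sigma-\sigma^2(I+\epsilon J/2)\|=o_p(1)$. Moreover,
$$\|\hat\mu\|=O_p(\sqrt{N/T}),\qquad e_1^\top\hat\mu=O_p(T^{-1/2}),\qquad h^\top\hat\mu=(\sigma+o_p(1))\sqrt{N/(2T)}.$$
It follows that
$$\hat b_1=-\Big(\frac{\epsilon/2}{\sigma(1-\epsilon^2/4)}+o_p(1)\Big)\sqrt{\frac N{2T}}.$$
The plug-in variance estimate $(1+\hat\mu^\top\hat b)(\hat\Sigma^{-1})_{11}+\hat b_1^2$ is $O_p(1)$, so the $t$-statistic diverges. □

### A.2 Proof of Theorem 1

Let $x_t=(E\|r_t\|^2)^{1/2}$ and $f_t=E(w_t^\top\Theta_tw_t)$. Since $r_{t-1}=H_tw_t$, Assumptions 2–3 give
$$E\|r_{t-1}-R_tR_t^\top w_t\|^2\le x_{t-1}^2-(2H_t-D)f_t,\qquad f_t\ge\frac{x_{t-1}^2}{\kappa H_t^2}.\tag{A.1}$$

For $t\le n$, Minkowski's inequality yields
$$x_t\le\big(x_{t-1}^2-(2H-D)f_t\big)^{1/2}+1\le\Big(1-\frac{2H-D}{2\kappa H^2}\Big)x_{t-1}+1.$$
Hence $x_t\le\bar x:=2\kappa H^2/(2H-D)\le2\kappa H$. Squaring the first inequality gives $x_t^2\le x_{t-1}^2-(2H-D)f_t+2\bar x+1$. Therefore
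$$\sum_{t\le n}f_t\le\frac{n(2\bar x+1)}{2H-D}\le n\kappa\Big(1+\frac{2D}H\Big)^2.$$

For $t>n$, (A.1) gives $x_t^2\le x_{t-1}^2-Df_t\le(1-1/(\kappa D))x_{t-1}^2$. Thus
$$\sum_{t>n}f_t\le\frac{4\kappa^2H^2}D,\qquad x_T\le2\kappa H\,e^{-(T-n)/(2\kappa D)}.$$
The martingale in (2.5) has variance at most $K_M\sum_tf_t$, and $\|\beta\|\le\sqrt\kappa$. The bound follows. With the stated tuning, its second term is $O((D/n)^{1/4}n^{-1/2})$ and $D/H\to0$. □

### A.3 Proof of Theorem 2

The upper bound in (i) follows from Theorem 1 and (2.2). For the upper bound in (ii), take $n=H=D$ if $\alpha>0$, and use the estimator $0$ if $\alpha=0$.

For the lower bounds, let $q(x)=(1+\sqrt{1-4x})/2$, the larger root of $q^2-q+x=0$. For $\beta^\top\Sigma\beta<1/4$, define
$$G(\beta,\Sigma)=N\big(\Sigma\beta/q(\beta^\top\Sigma\beta),\ \Sigma\big).$$
Its mean $\mu$ satisfies $\mu(1-\mu^\top\beta)=\Sigma\beta$. Any market with conditional laws $G(\beta,\Sigma_t)$ therefore satisfies (2.1) exactly.

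**Lemma 1** *Fix $\lambda\in(0,1]$ and an integer $k\ge1$. There are constants $C_0,\epsilon_0>0$, depending only on $\lambda$ and $k$, with the following property. Let $0<\epsilon\le\epsilon_0$ and $T=n+L\ge N\ge1/\epsilon$, with integers $n,L\ge0$. Put*
$$v=\epsilon/T,\qquad\tau^2=Nv,\qquad q_*=q(\lambda\tau^2).$$
*Suppose $\delta_0=0,\delta_1,\dots,\delta_k$ satisfy*
$$\delta_i^2\le\epsilon\tau^4e^{-(\lambda+C_0\tau)L/N},\qquad n\delta_i^4\le\epsilon.\tag{A.2}$$
*Then there are laws $P_i$ and $Q_i$ of $(\beta,R_1,\dots,R_T)$, for $0\le i\le k$, such that:*

*(a) Under $Q_i$, given $\beta$, the returns form a conditionally Gaussian market satisfying (2.1), and all eigenvalues of $\Theta_t$ lie in $[\lambda-C_0\tau,1+C_0\tau]$.*

*(b) Under $P_i$, $\beta\sim N(\delta_ie_1,vI)$. If $n=0$, the law of the returns does not depend on $i$. If $n\ge1$, the returns have a sufficient statistic for $i$ with law $N(\delta_i,\,v+q_*^2/(\lambda n))$.*

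*(c) The total variation distance between $P_i$ and $Q_i$ is at most $C_0\sqrt\epsilon$.*

**Proof.** Note that $\tau^2\le\epsilon$, so $\tau$ is small throughout.

*Step 1: Construction of $P_i$.* Generate the first $n$ returns from their marginal law in the model
$$\beta\sim N(\delta_ie_1,vI),\qquad R_t\mid\beta\overset{i.i.d.}\sim N(\lambda\beta/q_*,\lambda I).\tag{A.3}$$
The posterior of $\beta$ under hypothesis $j$ is $N(m_n^j,v_n^jI)$, where
$$v_n^j=v_n=\big(v^{-1}+n\lambda/q_*^2\big)^{-1},\qquad m_n^j=v_n\Big(\delta_je_1/v+\sum_{t\le n}R_t/q_*\Big).$$

For $t>n$, we update the state $(m^j,v^j)_{0\le j\le k}$ by a rule that does not depend on $i$. Define
$$\Phi^j=\|m^j-m^0\|^2+N^2(v^j-v^0)^2/\tau^2.$$
Call the state *good* if $\|m^0\|\le\tau$ and $\Phi^j\le\tau^4$ for all $j$. If it is not good, freeze it and draw all later returns from $N(0,I)$.

In a good state, let $\Pi$ be the projection onto the span of $m^0,\dots,m^k$, and let $\Pi^\perp=I-\Pi$. Set
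$$q_0=q(\lambda\|m^0\|^2+Nv^0),\qquad p=m^0/q_0.$$
Let $q_j$ be the larger root of
$$(1+\lambda\|p\|^2)q_j^2-q_j+Nv^j=0.\tag{A.4}$$
For $j=0$, this agrees with the definition of $q_0$. Put
$$g_j=\sqrt\lambda\,(q_jp-m^j)/N,\qquad h_j=v^j/q_j+\sqrt\lambda\,g_j^\top p.$$
Draw independent $y\sim N(0,\Pi)$ and $z\sim N(0,I)$. Let $c_j$ be $h_j+g_j^\top y$ clipped to $[-\sqrt v/2,\sqrt v/2]$. Set
$$R_t=\lambda p+\sqrt\lambda\,y+\Pi^\perp z,\qquad m^j\leftarrow m^j+c_jz,\qquad v^j\leftarrow v^j-c_j^2.\tag{A.5}$$

Since $g_0=0$, we have $|c_0|\le2v$, and so $v^0\ge(1-C\epsilon)v$ at all dates. In a good state, $|v^j-v^0|\le\tau v$, and hence $v/2\le v^j\le v$. All the $v^j$ therefore remain positive. After date $T$, draw $\beta\sim N(m_T^i,v_T^iI)$. This defines $P_i$.

Let $\mathcal G_t$ be generated by the returns and the variables $(y,z)$ up to date $t$. Given $\mathcal G_{t-1}$ and $y$, the increment $c_iz$ is $N(0,c_i^2I)$. Backward induction then shows that
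$$\beta\mid\mathcal G_t\sim N(m_t^i,v_t^iI),\qquad n\le t\le T,\tag{A.6}$$
and that the current $y$ is independent of $\beta$ given $\mathcal G_{t-1}$. In particular, the joint law of $\beta$ and the first $n$ returns is (A.3). The statistic $q_*\sum_{t\le n}R_{t1}/(\lambda n)$ is sufficient for $i$ in (A.3), and the later returns are generated without reference to $i$. This proves (b).

*Step 2: The state stays good.* In a good state, $\|p\|\le2\tau$, and (A.4) gives $|q_j-q_0|\le CN|v^j-v^0|\le C\tau\sqrt{\Phi^j}$. Since $q_jp-m^j=(q_j-q_0)p-(m^j-m^0)$,
$$N\|g_j\|\le\sqrt\lambda\,(1+C\tau)\sqrt{\Phi^j},\qquad N|h_j-h_0|\le C\tau\sqrt{\Phi^j}.$$
In particular, $\|g_j\|+|h_j|\le Cv$.

Clipping is 1-Lipschitz, and $z$ is independent of $y$. The conditional expected increase of $\|m^j-m^0\|^2$ is therefore
$$N\,E\big[(c_j-c_0)^2\mid\mathcal G_{t-1}\big]\le(\lambda+C\tau)\Phi^j/N.$$
The quantity $N(v^j-v^0)/\tau$ changes by $-N(c_j-c_0)(c_j+c_0)/\tau$. By the Cauchy–Schwarz inequality, this change has conditional $L^2$ norm at most $Cv\sqrt{\Phi^j}/\tau=C\tau\sqrt{\Phi^j}/N$. For $C_0$ large enough, we obtain
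$$E(\Phi_t^j\mid\mathcal G_{t-1})\le\Big(1+\frac{\lambda+C_0\tau}N\Big)\Phi_{t-1}^j.\tag{A.7}$$
This also holds once the state is frozen. Since $\Phi_n^j\le\delta_j^2$, (A.2) and the maximal inequality for nonnegative supermartingales give $P_i(\max_t\Phi_t^j>\tau^4)\le\epsilon$.

Next, $E\|m_n^i-\delta_ie_1\|^2=N(v-v_n)\le C\epsilon\tau^2$, so $E\|m_n^0\|^2\le C\epsilon\tau^2$. After date $n$, $m_t^0$ is a martingale whose increments have total second moment at most $4TNv^2=4\epsilon\tau^2$. Doob's inequality gives $P_i(\max_t\|m_t^0\|>\tau)\le C\epsilon$. Finally, $P_i(\|\beta\|>2\tau)\le C/N$ by Chebyshev's inequality.

Let $\mathcal B$ be the event that $\|\beta\|>2\tau$ or that the state is ever not good. We have shown that $P_i(\mathcal B)\le C\epsilon$.

*Step 3: Construction of $Q_i$.* Draw $\beta$ from $N(\delta_ie_1,vI)$ conditioned on $\|\beta\|\le2\tau$. For $t\le n$, and whenever the state is not good, draw $R_t$ from $G(\beta,\lambda I)$. Initialize the state at date $n$ as in Step 1. For $t>n$ in a good state, put
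$$\bar u=\Pi^\perp\beta,\qquad\Lambda=\sqrt\lambda\,\Pi+\Pi^\perp+\bar u\,g_i^\top/v^i,$$
and draw $R_t$ from $G(\beta,\Lambda\Lambda^\top)$. This determines $y$ and $\Pi^\perp z$ through (A.5). Draw $\Pi z$ from its $P_i$-conditional law given $(\beta,\mathcal G_{t-1},R_t)$, and update the state by (A.5). Since $\|\bar ug_i^\top/v^i\|\le C\tau$ and the conditional mean has norm at most $C\tau$, (a) holds.

*Step 4: Comparison of $P_i$ and $Q_i$.* Let $Q_i'$ have the same prior as $P_i$, use the transitions of $Q_i$ until $\mathcal B$ occurs, and use those of $P_i$ afterwards. We bound the Kullback–Leibler divergence $KL(P_i\|Q_i')$ by the chain rule.

A date $t\le n$ contributes at most
$$C\,E(\|\beta\|^2-\tau^2)^2=C(\delta_i^4+4\delta_i^2v+2Nv^2).$$
By (A.2), these contributions sum to at most $C\epsilon$.

Now consider $t>n$, with a good state and $\|\beta\|\le2\tau$. Let $u=\beta-m^i$, so that $\Pi^\perp u=\bar u$. By Step 1, under $P_i$,
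$$z\mid(\beta,\mathcal G_{t-1},y)\sim N\big(c_iu/v^i,\ (1-c_i^2/v^i)I\big).$$
Put $\nu=\sqrt\lambda\,p+\bar u/q_i$. The definition of $h_i$ gives $\Lambda\nu=\lambda p+h_i\bar u/v^i$. Also, $\Lambda$ is the identity on the range of $\Pi^\perp$. Hence, for an independent standard normal vector $z'$,
$$\Lambda^{-1}R_t=\nu+y+\sqrt{1-c_i^2/v^i}\ \Pi^\perp z'+(c_i-h_i-g_i^\top y)\,\bar u/v^i.$$
Under $Q_i$, on the other hand, $\Lambda^{-1}R_t\sim N(F(\Lambda^\top\beta),I)$, where $F(x)=x/q(\|x\|^2)$. Condition on $y$ and use $c_i^2/v^i\le1/2$. The divergence between the two transitions is then at most
$$\|F(\Lambda^\top\beta)-\nu\|^2+\frac{\|\bar u\|^2}{(v^i)^2}E_y(c_i-h_i-g_i^\top y)^2+\frac N{(v^i)^2}E_yc_i^4.\tag{A.8}$$
The clipping error satisfies $E_y(c_i-h_i-g_i^\top y)^2\le4E_y(h_i+g_i^\top y)^4/v\le Cv^3$. The last two terms of (A.8) are thus at most $C(v+Nv^2)\le Cv$.

For the first term, let $\chi=\|\bar u\|^2/v^i-N$. The definition of $g_i$ and (A.4) give the two identities
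$$\Lambda^\top\beta=q_i\nu+\sqrt\lambda\,\Pi u+g_i\chi,\qquad\|q_i\nu\|^2=q_i-q_i^2+v^i\chi.$$
Both $\Lambda^\top\beta$ and $q_i\nu$ have norm at most $C\tau$. The maps $F$ and $q$ are Lipschitz near zero, and $q(q_i-q_i^2)=q_i$. Therefore
$$\|F(\Lambda^\top\beta)-\nu\|\le C(\|\Pi u\|+v|\chi|).$$
By (A.6), $E\|\Pi u\|^2\le(k+1)v$ and $E\chi^2\le2N+(k+1)^2$. The expected contribution of date $t$ is thus at most $Cv$.

Summing over dates gives $KL(P_i\|Q_i')\le C\epsilon$. By Pinsker's inequality, $P_i$ and $Q_i'$ are within $C\sqrt\epsilon$ in total variation, and so $Q_i'(\mathcal B)\le C\sqrt\epsilon$. Outside $\mathcal B$, we have $Q_i\ge Q_i'$ as measures. This proves (c). □

We now derive the lower bounds. Fix $\lambda\in(1/\kappa,1)$ and $\varrho>0$ with $1/(\kappa\lambda)<\varrho^2<1$. For small $\epsilon$, multiplying returns by $\varrho$ places the markets of Lemma 1(a) in $\mathcal M$ and replaces $\beta$ by $\beta/\varrho$. A lower bound for those markets is therefore a lower bound for $\mathcal R$.

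The i.i.d. submodel $G(\delta e_1,\lambda I)$ is a Gaussian location model with mean $\lambda\delta(1+O(\delta^2))e_1$. It gives $\mathcal R\ge(1+o(1))/(\lambda T)$. Letting $\lambda\downarrow1/\kappa$ settles (i) when $T/T_*\to\infty$, and (ii) when $\alpha=1$.

*Part (i).* By passing to subsequences, we may assume that $T/T_*\to\alpha\in(1,\infty)$. Fix $\eta\in(0,1)$. The minimax risk for a unit-variance normal mean in $[-A,A]$ tends to one as $A\to\infty$. Hence there are $A$ and a finite grid $\theta_0=0,\theta_1,\dots,\theta_k$ in $[-A,A]$ on which the minimax risk is at least $1-\eta$. Apply Lemma 1 with
$$L=\lfloor(1-\eta)\lambda^{-1}N\log N\rfloor,\qquad n=T-L,\qquad\sigma_n^2=v+\frac{q_*^2}{\lambda n},\qquad\delta_i=\sigma_n\theta_i.$$
Here $\tau\to0$, $\delta_i^2=O(1/T)$, and the first bound in (A.2) is $N^{-1+\eta+o(1)}$. So (A.2) holds for large $N$.

Let $\hat\psi$ have risk at most $\bar{\mathcal R}$ on the markets of Lemma 1(a), and let $\hat\theta$ be $\hat\psi/\sigma_n$ clipped to $[-A,A]$. Then
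$$|\hat\theta-\theta_i|\le\min\{|\hat\psi-\beta_1|/\sigma_n,\,2A\}+|\beta_1-\delta_i|/\sigma_n.$$
Take $L^2(P_i)$ norms and maximize over $i$. Parts (b) and (c) give
$$\sqrt{1-\eta}\le\big(\bar{\mathcal R}/\sigma_n^2+4A^2C_0\sqrt\epsilon\big)^{1/2}+C\sqrt\epsilon.$$
Let $N\to\infty$, then $\epsilon\downarrow0$, $\eta\downarrow0$ and $\lambda\downarrow1/\kappa$. We obtain $\liminf\,(T-T_*)\mathcal R\ge\kappa$.

*Parts (ii) and (iii).* Take $n=0$ and $k=1$, and fix $\epsilon$ small enough that $C_0\sqrt\epsilon\le1/10$. Choose $\delta_1>0$ to attain the first bound in (A.2). In case (iii), $\delta_1$ is bounded away from zero. In case (ii), $\tau T/N=o(\log N)$, so $\delta_1^2=T^{-\lambda\kappa\alpha+o(1)}$. Since $\alpha<1$, we may take $\lambda\kappa\alpha<1$. In both cases $\delta_1^2/v\to\infty$.

The returns have the same law under $P_0$ and $P_1$. For one $i$, therefore, $P_i(|\hat\psi-\delta_i|\ge\delta_1/2)\ge1/2$. By (b) and (c),
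$$Q_i(|\hat\psi-\beta_1|\ge\delta_1/4)\ge\tfrac12-\tfrac1{10}-o(1)>\tfrac13.$$
Some market in the mixture $Q_i$ satisfies the same inequality. Letting $\lambda\downarrow1/\kappa$ completes the proof. □

### A.4 Proofs of Theorems 3 and 4

*Step 1: The pilots.* Suppose that $x_t=(I-R_tR_t^\top/H_0)x_{t-1}+\xi_t/H_0$, where $H_0\ge2D$, $E_{t-1}\xi_t=0$ and $E_{t-1}\|\xi_t\|^2\le CN$. Expanding the square gives
$$E_{t-1}\|x_t\|^2\le\|x_{t-1}\|^2-\Big(\frac2{H_0}-\frac{2D}{H_0^2}\Big)x_{t-1}^\top\Theta_tx_{t-1}+\frac{CN}{H_0^2}.$$
Hence
$$E\|x_t\|^2\le e^{-t/(\kappa H_0)}\|x_0\|^2+CN/H_0.\tag{A.9}$$
With $\xi_t=R_tM_t$, $x_t$ is the error of the update in (2.3) run forward with step $1/H_0$. Taking $D\ll H_0\ll T_0\ll T$ gives a pilot for Theorem 3.

For Theorem 4, the martingale Bernstein inequality shows that, with probability tending to one, all entries of $T_0^{-1}\sum R_tM_t$ and $T_0^{-1}\sum(R_tR_t^\top-\Theta_t)$ are at most $\lambda_0/4$ in absolute value. For $x=\tilde\beta-\beta$, the basic Lasso inequality then gives $\|x\|_1\le4\sqrt s\|x\|$ and
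$$(\kappa^{-1}-4s\lambda_0)\|x\|^2\le T_0^{-1}\sum(x^\top R_t)^2\le\tfrac32\lambda_0\sqrt s\|x\|.$$
Since $s\lambda_0\to0$, we have $\|x\|_1=O_p(s\lambda_0)$. In both theorems, therefore,
$$\|\tilde\beta-\beta\|=o_p(1),\qquad\ell\|\tilde\beta-\beta\|_1=o_p(\sqrt T).\tag{A.10}$$
Also, $H\to\infty$, $H=o(T)$ and $n\ge cT$.

*Step 2: Contraction.* Let $\Psi(r)=\|S_\ell(r)\|^2$ and $r_t'=r_{t-1}-R_tR_t^\top w_t$. A coordinatewise Taylor expansion gives
$$\Psi(r_t')\le\Psi(r_{t-1})+(Y_t-2H)(w_t^\top R_t)^2,\tag{A.11}$$
where
$$Y_t=\sum_iR_{ti}^2\,1\{|r_{t-1,i}|+|R_{ti}\,w_t^\top R_t|>\ell\}.$$
We define a stopping time $\varsigma$ such that, for $t\le\varsigma$,
$$E_{t-1}Y_t^4\le CH^4,\qquad E_{t-1}\big[Y_t(w_t^\top R_t)^2\big]\le H\,w_t^\top\Theta_tw_t.\tag{A.12}$$
In Theorem 3, take $\varsigma=\infty$. Then (A.12) follows from $Y_t\le\|R_t\|^2$ and Assumption 3.

In Theorem 4, let $U_t=\sum_{i\le t}(R_iR_i^\top-\Theta_i)w_i$. Let $\varsigma$ be the first $t$ at which
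$$\sum_{i\le t+1}\|w_i\|^2>\omega T,\quad\text{or}\quad\|w_{t+1}\|^4>\omega T/H,\quad\text{or}\quad\|U_t\|_\infty>\ell/4.\tag{A.13}$$
For $t\le\varsigma$, we have $\|r_{t-1}+U_{t-1}\|\le T+\sum_{i<t}\|w_i\|\le2\sqrt\omega\,T$. The set $\mathcal A=\{i:|r_{t-1,i}|>\ell/2\}$ therefore has at most $64\omega T^2/\ell^2=o(H)$ elements. Moreover,
$$Y_t\le\sum_{i\in\mathcal A}R_{ti}^2+\|R_t\|^2\,1\{\|R_t\|_\infty|w_t^\top R_t|>\ell/2\}.$$
Since $\ell\ge\sqrt T\|w_t\|$, the last event has conditional probability at most $2(N+1)e^{-c\sqrt T}$. As $\log N=o(\sqrt T)$, it follows that $E_{t-1}Y_t^4=o(H^4)$. This implies (A.12) for large $T$.

Now $\Psi(r_{t-1})=H^2\|w_t\|^2$. The last term in (A.11) has conditional mean at most $-\Psi(r_{t-1})/(\kappa H)$, and conditional second moment at most $C\Psi(r_{t-1})^2/H^2$. Thus, for $t\le\varsigma$ and large $T$,
$$E_{t-1}\Psi(r_t')^j\le\Big(1-\frac1{\kappa H}\Big)\Psi(r_{t-1})^j,\qquad j=1,2.\tag{A.14}$$
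The function $\sqrt\Psi$ is 1-Lipschitz. Use Minkowski's inequality and the convexity bound $((1-d)x+1)^4\le(1-d)x^4+d^{-3}$, with $d=1/(4\kappa H)$. This gives
$$E_{t-1}\|w_{t+1}\|^4\le(1-d)\|w_t\|^4+(4\kappa)^3/H.$$
Iteration and the maximal inequality yield
$$E\big(\|w_{t+1}\|^41\{t\le\varsigma\}\mid\mathcal F_0\big)\le(4\kappa)^4,\qquad\max_{t\le\varsigma\wedge T}\|w_{t+1}\|^4=O_p(T/H).\tag{A.15}$$

By (A.15), the first two conditions in (A.13) trigger the stop with probability $o(1)$. For the third, the increments of each coordinate of $U_t$ are conditionally sub-exponential with scale $C\|w_t\|$. Apply the exponential supermartingale with parameter $\sqrt{\log(NT)/T}$, whose product with $\|w_t\|$ tends to zero uniformly in $t\le\varsigma$. The probability is at most $2N\exp\{-(\omega^2/4-C\omega)\log(NT)\}\to0$. Hence $P(\varsigma\le T)\to0$.

*Step 3: Asymptotic normality.* Let $z_t=w_t^\top R_tM_t$. As in (2.5),
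$$\hat n(\hat\psi-a^\top\beta)=\Big(\sum_{t\le\hat n}z_t+(V-\hat V)_+^{1/2}\zeta\Big)+\sum_{t>\hat n}z_t+r_T^\top(\tilde\beta-\beta)=:I+II+III.$$

For term $III$, nothing is added to the target after date $n$. By (A.14) and (A.15),
$$E\big(\Psi(r_T)1\{T\le\varsigma\}\big)\le CH^2e^{-(T-n)/(\kappa H)}\le CH.$$
Since $\|r_T-S_\ell(r_T)\|_\infty\le\ell$, (A.10) gives $III=o_p(\sqrt T)$.

For term $II$, note that $\hat n$ is a stopping time. Summing (A.14) with $j=1$ gives, on $\{\hat n\le\varsigma\}$,
$$E\Big(\sum_{\hat n<t\le\varsigma\wedge T}\|w_t\|^2\ \Big|\ \mathcal F_{\hat n}\Big)\le\kappa H\|w_{\hat n+1}\|^2=O_p(\sqrt{HT})=o_p(T).$$
The $z_t$ are martingale differences with $E_{t-1}z_t^4\le C\|w_t\|^4$. Hence $II=o_p(\sqrt T)$.

For term $I$, (A.15) gives $E\max_{t\le\varsigma\wedge T}z_t^4\le CT$ and $\sum_tz_t^2=O_p(T)$. Also, $E_{t-1}(\hat z_t-z_t)^2\le C\|w_t\|^2\|\tilde\beta-\beta\|^2$. It follows that $\sum_t|\hat z_t^2-z_t^2|=o_p(T)$ and $\max_t\hat z_t^2=o_p(T)$. The budget is exceeded by at most one term, so
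$$\sum_{t\le\hat n}z_t^2+(V-\hat V)_+=V+o_p(T).$$
Write $\zeta=T^{-1/2}\sum_{j\le T}\zeta_j$ with independent standard normal $\zeta_j$. Form a martingale difference array from the variables $V^{-1/2}z_t1\{t\le\hat n\wedge\varsigma\}$, followed by $((V-\hat V)_+/(TV))^{1/2}\zeta_j$. Its largest entry tends to zero in $L^2$, and its sum of squares tends to one in probability. Under these two conditions, the sum of the array converges in law to $N(0,1)$ (McLeish, 1974). This proves the first part of (2.6).

For small $\eta>0$, Markov's inequality gives
$$P(\hat n\le\eta T)\le P\Big(\sum_{t\le\eta T}\hat z_t^2\ge V\Big)\le C\eta+o(1).$$
Hence $\widehat{se}=O_p(T^{-1/2})$.

*Step 4: The i.i.d. case.* Let $w^*=\Theta^{-1}a$, and let $w_t^\circ$ follow the recursion with $\iota_t\equiv1$. It agrees with $w_t$ for $t\le\hat n$. The difference $w_{t+1}^\circ-w^*$ has the form considered in Step 1, with $H_0=H$ and $\xi_t=a-R_tR_t^\top w^*$. By (A.9),
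$$\sum_{t\le n}E\|w_t^\circ-w^*\|^2=O(H+TN/H)=o(T).$$
Together with Step 3 and Kolmogorov's inequality, this gives $\sum_{t\le m}\hat z_t^2=m\sigma_a^2+o_p(T)$ uniformly in $m\le\hat n$. Either $\hat n=n=T-o(T)$, or the budget is reached and $\hat n\sigma_a^2\ge V-o_p(T)$. In both cases $\hat n/T\to1$ in probability, and the last claim of Theorem 3 follows. □
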